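# Estimating the order of a bivariate tail: an approach through the lateral regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the order $\theta$ of the joint tail in the bivariate Peaks-Over-Threshold model. With $k$ marginal exceedances, the available estimators have an error of order $k^{-1/2}$ under asymptotic dependence. We determine when this rate can be improved, and by how much. We build a rank-based confidence interval, valid in finite samples for all copulae that are homogeneous above the threshold up to a known tolerance $\delta$. When the copula is within that tolerance of an asymptotically dependent tail copula $R$, the length is of order $\varepsilon_k+\delta$, with $\varepsilon_k$ an explicit functional of $R$. For every such $R$, no valid interval has a smaller order of length at an exactly homogeneous law with tail copula $R$. An integral test decides whether $\varepsilon_k=o(k^{-1/2})$. For the Hüsler–Reiss model $\varepsilon_k=k^{-1+o(1)}$. In that model, under a second-order condition of index one with known constant, the classical rate $n^{-1/3}$ becomes $n^{-1/2+o(1)}$.

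*Keywords:* Extreme Value Theory, Peaks Over Threshold method, Coefficient of tail dependence, Ranks, Optimal rates.

*MSC:* 62G32, 62H12, 62G15.

## 1. Introduction

Let $X,Y$ have continuous distribution functions $F_X,F_Y$. The survival copula $C^*$ is the distribution function of $U=1-F_X(X)$ and $V=1-F_Y(Y)$. The bivariate POT method of Di Bernardino, Maume-Deschamps and Prieur (2013) rests on the condition

$$\lim_{t\to0}\frac{C^*(tx,ty)}{C^*(t,t)}=G(x,y)>0,\qquad x,y>0. \tag{1}$$

The limit is homogeneous of some order $\theta\ge1$, and $\eta=1/\theta$ is the coefficient of Ledford and Tawn (1996). We speak of asymptotic dependence when the tail copula $R(x,y)=\lim_{t\to0}C^*(tx,ty)/t$ exists and $\lambda:=R(1,1)>0$. Then $\theta=1$. An upper confidence bound for $\theta$ limits how fast dependence can fade beyond the data, and a lower bound above one excludes asymptotic dependence.

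We recall the main approaches to estimation. Peng (1999) compares the numbers of joint exceedances of two levels on the diagonal. Draisma *et al.* (2004) apply Hill and likelihood estimators to the minimum of the standardized ranks. Bias corrections are given by Beirlant *et al.* (2011), who also allow a fixed ray other than the diagonal, and by Goegebeur and Guillou (2013). Lalancette *et al.* (2021) develop rank-based M-estimators of $G$ in both dependence classes. In these works the rate is the square root of the number of joint exceedances. Under asymptotic dependence this is $\sqrt k$, where $k$ is the number of marginal exceedances. A second-order condition of index $\rho$ then leads to $n^{-\rho/(2\rho+1)}$, the optimal rate for a univariate tail index (Hall and Welsh, 1984).

Di Bernardino *et al.* (2013) propose one estimator of $\theta$ for each ray through the origin. Their numerical examples use ratios from $0.02$ to $0.91$, and no rule is given for this choice. We ask which rays should be used, and what accuracy the best choice gives.

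Moving away from the diagonal discards joint exceedances, but it can still improve the rate. Among the $i$ largest values of $X$, count those whose $Y$ is not among the $j$ largest. These points lie in a *lateral region*, in the terminology of Di Bernardino *et al.* The joint count is $i$ minus the lateral count, so both have the same variance. If $\theta>1$, then $C^*(x/2,y/2)\approx2^{-\theta}C^*(x,y)\le2^{-\theta}x$. A fraction of at least about $1-2^{1-\theta}$ of the $i$ points is therefore lateral, however small $i/j$ is. If $\theta=1$, this fraction may vanish with $i/j$. Near the axes, a departure from $\theta=1$ can thus be seen against very little noise.

We turn this observation into matching upper and lower bounds for every $R$ with $\lambda>0$. In particular, when the bias is negligible, the rate $k^{-1/2}$ can be improved if and only if

$$\int_0^1\frac{x\,dx}{x-R(x,1)}+\int_0^1\frac{y\,dy}{y-R(1,y)}=\infty . \tag{2}$$

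No smoothness is required, and the procedure does not use knowledge of $R$. It does require a known bound on the departure from homogeneity. We claim no improvement at a fixed $\theta>1$, and our constants are not tuned for small samples.

It is known that ranks can reduce asymptotic variances (Genest and Segers, 2010; Bücher, 2014), but there the rate is unchanged. Infinite information also occurs in parametric extreme value models at exact independence (Tawn, 1988; Ledford and Tawn, 1996), which is a different boundary from ours. The idea of judging a uniformly valid interval by its length at individual laws is taken from Cai *et al.* (2013). To our knowledge, criterion (2) and the resulting rates are new.

Section 2 introduces the model and the rate, and Section 3 the estimators. Section 4 gives upper and lower bounds for a given threshold. Section 5 treats the choice of the threshold. Classical copulae are examined in Section 6. Proofs are in the Appendix.

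**Remark 1** We observe $3n$ i.i.d. pairs, split into three subsamples of size $n$. The first is the main sample, the second provides weights, and the third is used only in Section 5. Lower bounds apply to all procedures based on the $3n$ pairs. Throughout, $32\le k\le n/4$. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ involve absolute constants.

## 2. On the information in the lateral regions

**Definition 2.1** For $0<p\le1/4$ and $\delta\ge0$, let $\mathcal M(p,\delta)$ be the set of laws with continuous marginals that satisfy (1) and

$$|C^*(tx,ty)-t^\theta C^*(x,y)|\le\delta\,(x\wedge y),\qquad 0<x,y\le p,\quad \tfrac12\le t\le1. \tag{3}$$

The class contains laws of both dependence types. The case $\delta=0$ is the exact POT model.

Let $R$ be a tail copula with $\lambda>0$. It is concave, homogeneous of order one, and $\lambda(x\wedge y)\le R(x,y)\le x\wedge y$. Any law with tail copula $R$ such that

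$$|C^*(x,y)-R(x,y)|\le\tfrac\delta2\,(x\wedge y),\qquad 0<x,y\le p, \tag{4}$$

belongs to $\mathcal M(p,\delta)$.

**Definition 2.2** The *lateral probabilities* of $R$ are

$$\pi_X(x)=1-\frac{R(x,1)}x,\qquad \pi_Y(y)=1-\frac{R(1,y)}y .$$

We set

$$J(\varepsilon)=\int_0^1\frac{dx}{\pi_X(x)+\varepsilon}+\int_0^1\frac{dy}{\pi_Y(y)+\varepsilon},$$

and define $\varepsilon_k$, for real $k\ge1$, by

$$k\,\varepsilon_k^2\,J(\varepsilon_k)=1. \tag{5}$$

By concavity, $\pi_X$ and $\pi_Y$ are nondecreasing with values in $[0,1]$. The function $J$ is nonincreasing, $\varepsilon J(\varepsilon)$ is nondecreasing, and $1\le J(\varepsilon)\le2/\varepsilon$ for $\varepsilon\le1$. Hence (5) has a unique solution, and

$$\frac1{2k}\le\varepsilon_k\le\frac1{\sqrt k},\qquad \sqrt k\,\varepsilon_k\xrightarrow[k\to\infty]{}J(0)^{-1/2}. \tag{6}$$

Condition (2) says that $J(0)=\infty$.

We also need a reference law $P_R$. Let $(U,V)$ have distribution function $R$ on $[0,\frac12]^2$. Give it density $2(1-\partial_uR(u,\frac12))$ on $(0,\frac12]\times(\frac12,1)$, the analogous density on the opposite strip, and density $2\lambda$ on $(\frac12,1)^2$. The marginals are uniform, and $P_R$ is the law of $(X,Y)=(1/U,1/V)$. It has tail copula $R$ and belongs to $\mathcal M(1/4,0)$.

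## 3. Estimating $\theta$ along rays

Let $S(a,b)$ be the number of pairs in the main sample that are among the $a$ largest for $X$ and among the $b$ largest for $Y$. Put $j=4\lfloor k/32\rfloor$, and let $\mathcal D$ be the set of powers of two $i$ with $1\le i\le j/4$.

### 3.1. A single ray

For $i\in\mathcal D$ and $x=i/j$, define

$$\widehat\theta_x=\log_2\frac{S(2i,2j)}{S(i,j)}.$$

Up to rounding conventions, this is the estimator of Di Bernardino *et al.* (formula (19) of their preprint) at the point $(x/2,1/2)$.

**Proposition 3.1** *Fix $R$ with $\lambda>0$, and assume (4) with $p=k/n$, where $k,i,\delta$ may depend on $n$. Then*

$$\widehat\theta_x-1=O_{\mathbb P}\left(\sqrt{\frac{\pi_X(16x)}{kx}}+\frac1{kx}+\delta\right),$$

*provided the expression in parentheses tends to zero.*

Suppose that $\pi_X(x)=O(x^r)$ with $r>1$. On the ray $x\asymp k^{-1/(r+1)}$, the error is then $O_{\mathbb P}(k^{-r/(r+1)}+\delta)$. The first term is smaller than $k^{-1/2}$, although the ray carries a vanishing fraction of the joint exceedances.

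**Remark 2** The usual second-order condition (e.g. Einmahl *et al.*, 2006) is weaker than (4). It only asks that $|C^*-R|=O(p^{1+\rho})$ on $[0,p]^2$. The proof of Proposition 3.1 uses (3) and (4) only at points with $x\wedge y\ge i/(2n)$. Under the usual condition it therefore gives the same bound with $\delta$ replaced by $p^\rho/x$. If $\pi_X(x)=O(x^r)$ for all $r$, then $k\asymp n^{\rho/(1+\rho)}$ and $x\asymp n^{-\tau}$ give an error $O_{\mathbb P}(n^{-\rho/(1+\rho)+\tau})$ for any small $\tau>0$. So the gain does not depend on the factor $x\wedge y$ in (4).

### 3.2. Combining rays

The best ray depends on $R$, and in borderline cases many rays contribute comparably. We therefore weight each ray by its size divided by an estimate of its lateral count. Let $S'$ be the analogue of $S$ in the second subsample. For $i\in\mathcal D$, put

$$\omega_i=\frac{i}{1+32i-S'(32i,j/2)},\qquad \tilde\omega_i=\frac{i}{1+32i-S'(j/2,32i)}.$$

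For $h=1,2$, define

$$T_h=\sum_{i\in\mathcal D}\big\{\omega_iS(hi,hj)+\tilde\omega_iS(hj,hi)\big\},\qquad Q=\sum_{i\in\mathcal D}i\,(\omega_i+\tilde\omega_i).$$

Our estimator and confidence interval are

$$\boxed{\;\widehat\theta=\log_2\frac{T_2}{T_1},\qquad \widehat I=\Big\{\vartheta\ge1:\ |T_1-2^{-\vartheta}T_2|\le c_\alpha\big(\sqrt Q+\delta Q\big)\Big\},\;}$$

with $\widehat\theta=\infty$ if $T_1=0$. Both depend on the data only through ranks.

## 4. Convergence results for a given threshold

### 4.1. Upper bounds

**Theorem 4.1** *For each $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha$, such that $\mathbb P[\theta\in\widehat I\,]\ge1-\alpha$ for all $n,k,\delta$ and all laws in $\mathcal M(k/n,\delta)$.*

We fix this $c_\alpha$ from now on. The next result controls the length at asymptotically dependent laws and at nearby asymptotically independent ones.

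**Theorem 4.2** *Let $R$ be a tail copula with $\lambda>0$, and let $\alpha'\in(0,1)$. There are $c_1,c_2>0$, depending only on $\alpha,\alpha',\lambda$, with the following property. Suppose the law belongs to $\mathcal M(k/n,\delta)$ and*

$$C^*(x,y)\ge R(x,y)-\varepsilon\,(x\wedge y),\qquad \tfrac1n\le x,y\le\tfrac kn, \tag{7}$$

*for some $\varepsilon$ with $\varepsilon_k\vee\delta\le\varepsilon\le c_1$. Then, with probability at least $1-\alpha'$,*

$$\sup_{\vartheta\in\widehat I\cup\{\widehat\theta\}}|\vartheta-\theta|\le c_2\big(\sqrt{\varepsilon\,\varepsilon_k}+\delta\big).$$

*In particular, under (4) with $p=k/n$ and $\varepsilon_k\vee\delta\le c_1$, the bound is at most $2c_2(\varepsilon_k+\delta)$.*

**Remark 3** Rejecting $\theta=1$ when $1\notin\widehat I$ gives a test of level $\alpha$ on $\mathcal M(k/n,\delta)$. To illustrate its power, take $\delta=0$, $p=k/n$, and a copula equal on $[0,p]^2$ to

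$$\frac p\theta\,R\big((x/p)^\theta,(y/p)^\theta\big),$$

a form in the spirit of Ramos and Ledford (2009). Such copulae exist, because this function has marginal densities at most one. For $x,y\ge1/n$ it is at least $\theta^{-1}k^{1-\theta}R(x,y)$. Hence (7) holds with $\varepsilon=(\theta-1)(1+\log k)$. By Theorem 4.2, the power tends to one if $\varepsilon_k\log k\ll\theta-1\ll1/\log k$. This range can include alternatives much closer than $k^{-1/2}$.

### 4.2. Lower bounds

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The following construction gives all our lower bounds.

**Proposition 4.1** *There are absolute constants $\varepsilon_0,c_3>0$ with the following property. For every tail copula $R$ with $\lambda>0$, every $p\le1/4$ and every $0<\varepsilon\le\varepsilon_0$, there is a law $P'$ with $\theta=1+\varepsilon$ such that*

$$P'\in\mathcal M(p,0)\cap\mathcal M(1/4,c_3\varepsilon),\qquad d_H^2(P_R,P')\le c_3\,p\,\varepsilon^2J(\varepsilon).$$

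*Above the level $1/p$, the marginals of $P'$ are those of $P_R$.*

**Theorem 4.3** *Let $\alpha<1/3$ and $0\le\delta\le1$. Let $I$ be any confidence interval for $\theta$ with coverage at least $1-\alpha$ on $\mathcal M(k/n,\delta)$. For every tail copula $R$ with $\lambda>0$,*

$$P_R\big[\,|I|\ge c_4(\varepsilon_k+\delta)\,\big]\ge1-3\alpha,$$

*where $c_4>0$ depends only on $\alpha$. For $\delta=0$, this remains true when the marginal tails above $n/k$ are known.*

Thus ranks lose nothing in rate. Combining the three theorems with (6), we obtain the integral test.

**Corollary 4.1** *Let $\alpha<1/3$, $k\to\infty$ and $\delta=o(k^{-1/2})$. There exist intervals with coverage $1-\alpha$ on $\mathcal M(k/n,\delta)$ and length $o_{\mathbb P}(k^{-1/2})$ under $P_R$ if and only if (2) holds. In that case $\widehat I$ has such a length under all laws satisfying (4) with $p=k/n$.*

## 5. Convergence results under a second-order condition

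For $\rho,\Lambda>0$, consider the class

$$\mathcal H(\rho,\Lambda)=\bigcap_{0<p\le1/4}\mathcal M(p,\Lambda p^\rho).$$

For a tail copula $R$ with $\lambda>0$, define $e_n$ by

$$n\,e_n^{2+1/\rho}J(e_n)=1.$$

Then $e_n\le n^{-\rho/(2\rho+1)}$, and $e_n$ is of smaller order exactly when (2) holds.

The best threshold depends on $R$, so we select it from the data. For each power of two $k\in[32,n/4]$, put $\delta_k=\Lambda(k/n)^\rho$, and let $Q_k$ be the statistic $Q$ computed from the third subsample. Let $\hat k$ be the smallest such $k$ with $\delta_k^2Q_k\ge1$, or the largest admissible $k$ if there is none.

**Theorem 5.1** *Fix $\rho,\Lambda>0$ and $\alpha<1/3$. Compute $\widehat\theta$ and $\widehat I$ with $k=\hat k$ and $\delta=\delta_{\hat k}$.*

1. *For all $n\ge128$, the interval $\widehat I$ has coverage at least $1-\alpha$ on $\mathcal H(\rho,\Lambda)$.*
2. *At every asymptotically dependent law in $\mathcal H(\rho,\Lambda)$, both $|\widehat I\,|$ and $|\widehat\theta-1|$ are $O_{\mathbb P}(e_n)$, where $e_n$ is computed from the tail copula of that law.*
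3. *There is $c_5>0$, depending only on $\alpha$ and $\Lambda$, such that for every $R$ with $\lambda>0$ and all large $n$, any interval $I$ with coverage $1-\alpha$ on $\mathcal H(\rho,\Lambda)$ satisfies $P_R[\,|I|\ge c_5e_n]\ge1-3\alpha$.*

## 6. Illustrations with classical copulae

For the extreme value copula with tail copula $R$, and $\tilde x=-\log(1-x)$, $\tilde y=-\log(1-y)$,

$$C^*(x,y)=xy+(1-x)(1-y)\big(e^{R(\tilde x,\tilde y)}-1\big).$$

Hence $|C^*-R|\lesssim p\,(x\wedge y)$ on $[0,p]^2$. All asymptotically dependent extreme value copulae therefore belong to $\mathcal H(1,\Lambda)$ for one absolute $\Lambda$.

Suppose that $\pi_X(x)\asymp\pi_Y(x)\asymp x^r$ near zero. Then $J(\varepsilon)$ has order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{1/r-1}$, according as $r<1$, $r=1$ or $r>1$.

For the logistic model, $R=x+y-(x^{1/a}+y^{1/a})^a$ with $0<a<1$, we have $r=1/a-1$. For the survival Clayton copula with parameter $b>0$, we have $r=b$. For the model of Hüsler and Reiss (1989) with parameter $b>0$,

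$$\pi_X(x)\le1-\partial_xR(x,1)=\Phi\Big(b+\frac{\log x}{2b}\Big),$$

where $\Phi$ is the standard normal distribution function. This is $O(x^r)$ for every $r$. We obtain the following orders.

| Tail copula | $\varepsilon_k$ | $e_n$ for $\rho=1$ |
|---|---|---|
| $\pi_X(0+)>0$ and $\pi_Y(0+)>0$ | $k^{-1/2}$ | $n^{-1/3}$ |
| Logistic, $a>1/2$ | $k^{-1/2}$ | $n^{-1/3}$ |
| Logistic, $a=1/2$; survival Clayton, $b=1$ | $(k\log k)^{-1/2}$ | $(n\log n)^{-1/3}$ |
| Logistic, $a<1/2$ | $k^{-(1-a)}$ | $n^{-(1-a)/(2-a)}$ |
| Hüsler–Reiss | $k^{-1+o(1)}$ | $n^{-1/2+o(1)}$ |

The two asymptotically dependent models simulated by Di Bernardino *et al.* are those of the third row. Both lie exactly at the transition.

## Appendix: proofs and auxiliary results

For the upper bounds we work on the scale of counts. For $0\le x,y\le n$, put

$$K(x,y)=nC^*(x/n,y/n),\qquad L(x,y)=x-K(x,y)=n\,\mathbb P[nU\le x,\ nV>y].$$

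The function $L$ increases in $x$ and decreases in $y$. For a law in $\mathcal M(k/n,\delta)$, inequality (3) holds for $K$ on $(0,k]^2$. The lateral counts, with ranks and with known marginals, are

$$N(a,b)=a-S(a,b),\qquad N^0(x,y)=\#\{\ell\le n:\ nU_\ell\le x,\ nV_\ell>y\}.$$

The second is binomial with mean $L(x,y)$. Every statement below has a version with the coordinates exchanged.

The first lemma shows that approximate homogeneity replaces smoothness.

**Lemma A** *Let the law belong to $\mathcal M(k/n,\delta)$. If $0<x\le x'\le2x$, $0<y\le y'\le2y$, $x'\le k/4$ and $y'\le k/2$, then*

$$L(x',y)-L(x,y')\lesssim L(4x',y')\log\frac{x'y'}{xy}+\delta x'.$$

*Proof:* Put $\gamma=1-2^{1-\theta}$, $t=y/y'$ and $z=x'/t$. Then $z\le2x'\le k/2$ and $z/x=x'y'/(xy)\le4$. Applying (3) at $(2z,2y')$ gives

$$K(z,y')\le(2^{1-\theta}+2\delta)z,\qquad\text{that is,}\qquad \gamma z\le L(z,y')+2\delta z. \tag{8}$$

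For $s\in[1,2]$, apply (3) with ratio $1/s$ at $(sx,sy')$ and at $(sz,sy')$:

$$\begin{aligned}
L(z,y')-L(x,y')&\le(1-s^{1-\theta})(z-x)+s^{-\theta}\{L(sz,sy')-L(sx,sy')\}+4\delta z\\
&\le\gamma(z-x)+L(sz,y')-L(sx,y')+4\delta z .
\end{aligned}$$

We average this inequality with respect to $ds/(s\log2)$. We have

$$\int_1^2\{L(sz,y')-L(sx,y')\}\frac{ds}s\le\int_{2x}^{2z}L(v,y')\frac{dv}v\le L(2z,y')\log\frac zx .$$

Together with $z-x\le z\log(z/x)$ and (8), this yields

$$L(z,y')-L(x,y')\lesssim L(2z,y')\log(z/x)+\delta z. \tag{9}$$

Next, (3) at $(z,y')$ with ratio $t$ gives

$$L(x',y)\le tz-t^\theta K(z,y')+\delta z\le L(z,y')+(1-t^{\theta-1})K(z,y')+\delta z.$$

We have $1-t^{\theta-1}\le1\wedge\{(\theta-1)\log(1/t)\}$ and $(\theta-1)2^{1-\theta}\le\gamma/\log2$. By (8),

$$L(x',y)-L(z,y')\lesssim L(z,y')\log(1/t)+\delta z.$$

Add this to (9), and use $1/t\le z/x$. □

**Lemma B** *Let $1\le a,b<n$ be integers with $a\le16b$. For any law with continuous marginals,*

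$$\mathbb E\,N(a,b)\le L(2a,b/2)+O(1).$$

*If the law belongs to $\mathcal M(k/n,\delta)$, $a\le k/8$ and $b\le k/4$, then*

$$\mathbb E\,|N(a,b)-N^0(a,b)|\lesssim\frac{L(8a,b)}{\sqrt a}+\delta a+1.$$

*Proof:* Let $\xi/n$ be the $a$-th smallest of $U_2,\dots,U_n$, and $\zeta/n$ the $b$-th smallest of $V_2,\dots,V_n$. The first pair is counted in $N(a,b)$ exactly when $nU_1<\xi$ and $nV_1>\zeta$. It is independent of $(\xi,\zeta)$, so exchangeability gives $\mathbb EN(a,b)=\mathbb EL(\xi,\zeta)$ and

$$\mathbb E|N(a,b)-N^0(a,b)|\le\mathbb E\big[L(\xi\vee a,\zeta\wedge b)-L(\xi\wedge a,\zeta\vee b)\big].$$

By the beta law of order statistics, $\xi$ has mean $a$ and variance at most $a$, and likewise for $\zeta$ with $b$. The event

$$E=\{|\xi-a|>a/2\}\cup\{|\zeta-b|>b/2\}$$

thus has probability $O(1/a)$. Its contribution to either expectation is at most

$$\mathbb E[(\xi\vee a)1_E]\le a\,\mathbb P[E]+\sqrt{a\,\mathbb P[E]}=O(1).$$

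Outside $E$, the first claim follows from monotonicity. The second follows from Lemma A, whose logarithm is at most $2|\xi-a|/a+2|\zeta-b|/b$ and so has mean $O(a^{-1/2})$. □

**Lemma C** *Let the law belong to $\mathcal M(k/n,\delta)$. For deterministic weights $\omega_i\ge0$, put*

$$Q_\omega=\sum_{i\in\mathcal D}i\,\omega_i,\qquad B_\omega=\max_{i\in\mathcal D}\frac{\omega_i\,(1+L(16i,j))}{i}.$$

*Then, for $h=1,2$,*

$$\mathbb E\Big|\sum_{i\in\mathcal D}\omega_i\{S(hi,hj)-K(hi,hj)\}\Big|\lesssim\sqrt{B_\omega Q_\omega}+\delta Q_\omega .$$

*Proof:* We have $S-K=(L-N^0)+(N^0-N)$. The variance of $\sum_i\omega_iN^0(hi,hj)$ is at most

$$\sum_{i,i'}\omega_i\omega_{i'}L\big(h(i\wedge i'),hj\big)\le2\sum_{i'}\omega_{i'}\sum_{i\le i'}B_\omega i\le4B_\omega Q_\omega .$$

By Lemma B, the other part has $L^1$ norm $\lesssim\sum_i\omega_i\{L(16i,j)/\sqrt i+1+\delta i\}$. Since $L(16i,j)\le16i$,

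$$\frac{\omega_iL(16i,j)}{\sqrt i}\le\min\Big(B_\omega\sqrt i,\ \frac{16Q_\omega}{\sqrt i}\Big),\qquad \omega_i\le\min\Big(B_\omega i,\ \frac{Q_\omega}i\Big).$$

Summed over powers of two, each minimum gives two geometric series, of total $O(\sqrt{B_\omega Q_\omega})$. □

*Proof* **[Proposition 3.1]:** Apply Lemma C with a single weight equal to one. By (4), $L(16i,j)\le16i(\pi_X(16x)+\delta)$ and $|K(hi,hj)-hR(i,j)|\le\delta i$. Using $\sqrt{\delta i}\le1+\delta i$, we get

$$\mathbb E|S(hi,hj)-hR(i,j)|\lesssim\sqrt{i\,\pi_X(16x)}+1+\delta i,\qquad h=1,2.$$

Divide by $R(i,j)\ge\lambda i$, and note that $i\asymp kx$. □

We now consider the random weights of Section 3.2. Let $B$ be the larger of $B_\omega$ and its analogue for $\tilde\omega$.

**Lemma D** *For any law with continuous marginals, $\mathbb P[B>t]\lesssim1/t$ for all $t>0$. If (7) holds with $\varepsilon_k\le\varepsilon\le2^{-14}$, then $\mathbb E[1/Q]\lesssim\varepsilon\,\varepsilon_k$.*

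*Proof:* All counts here refer to the second subsample. Thus

$$B_\omega=\max_{i\in\mathcal D}\frac{1+L(16i,j)}{1+N(32i,j/2)}.$$

Let $M\ge1$. For $i\le M$, the ratio is at most $17M$. If $\mathcal D$ contains larger indices, then $j>4M$. By Chebyshev's inequality, outside an event of probability $O(1/M)$,

$$\#\{\ell:nV_\ell\le j\}\ge j/2,\qquad \#\{\ell:nU_\ell\le16i\}\le32i\quad\text{for all }i\in\mathcal D,\ i>M.$$

Then $N(32i,j/2)\ge N^0(16i,j)$ for these $i$.

For each integer $q\ge0$, take the first index $i$ with $L(16i,j)\ge2^qM$, if there is one. The probability that $N^0(16i,j)<2^{q-1}M$ at this index is at most $4/(2^qM)$. Outside the union of these events, monotonicity in $i$ gives $N^0(16i,j)\ge L(16i,j)/4$ whenever $L(16i,j)\ge M$. When $L(16i,j)<M$, the ratio is at most $1+M$. Hence $\mathbb P[B_\omega>17M]\lesssim1/M$, which proves the first claim.

For the second, put $Q_i^*=i^2/(1+L(64i,j/4))$. Let $Q^*$ be the sum of the $Q_i^*$ and of their exchanged versions. The Cauchy–Schwarz inequality gives

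$$(Q^*)^2\le Q\,\sum Q_i^*\,\frac{1+N(32i,j/2)}{1+L(64i,j/4)},$$

where the sum also includes the exchanged terms. By Lemma B, this sum has mean $O(Q^*)$. Therefore $\mathbb E[1/Q]\lesssim1/Q^*$.

Put $x_i=256i/j$ and $x_0=1/(4k\varepsilon)$. Our bounds on $\varepsilon$ and (6) give $x_1\le x_0\le1/2$. The intervals $[x_i,2x_i]$ with $x_0/2\le x_i\le1$ therefore cover $[x_0,1]$. For these indices, $1/i\lesssim\varepsilon$, and (7) yields

$$1+L(64i,j/4)\lesssim i\,(\pi_X(x_i)+\varepsilon).$$

Since $\pi_X$ is nondecreasing and $i\asymp kx_i$,

$$\sum_iQ_i^*\gtrsim k\int_{x_0}^1\frac{dx}{\pi_X(x)+\varepsilon}.$$

Adding the exchanged terms, we obtain

$$Q^*\gtrsim k\Big(J(\varepsilon)-\frac{2x_0}\varepsilon\Big)=kJ(\varepsilon)-\frac1{2\varepsilon^2}\ge\frac{kJ(\varepsilon)}2\ge\frac1{2\varepsilon\varepsilon_k}.$$

The last two steps use $\varepsilon\ge\varepsilon_k$, (5), and the monotonicity of $\varepsilon J(\varepsilon)$. □

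*Proof* **[Theorem 4.1]:** By (3), $|K(i,j)-2^{-\theta}K(2i,2j)|\le2\delta i$. Conditionally on the second subsample, Lemma C therefore bounds the mean of $|T_1-2^{-\theta}T_2|$ by $O(\sqrt{BQ}+\delta Q)$. For $M\ge1$, Lemma D and Markov's inequality give

$$\mathbb P[\theta\notin\widehat I\,]\lesssim\frac1M+\frac{\sqrt M}{c_\alpha}.$$

Choose $M$ large, and then $c_\alpha$. □

*Proof* **[Theorem 4.2]:** Put $r=\sqrt{\varepsilon\varepsilon_k}+\delta\le2\varepsilon$. Let $T_2^0$ be $T_2$ with $S$ replaced by $K$. By (7), $T_2^0\ge2(\lambda-\varepsilon)Q$.

Lemmas C and D provide $M$, depending only on $\alpha'$, such that with probability at least $1-\alpha'$,

$$\sqrt Q+\delta Q\le MrQ,\qquad |T_1-2^{-\theta}T_2|\le MrQ,\qquad |T_2-T_2^0|\le MrQ.$$

If $c_1$ is small enough, then $T_2\ge\lambda Q$ on this event. Every $\vartheta\in\widehat I\cup\{\widehat\theta\}$ then satisfies

$$|2^{-\vartheta}-2^{-\theta}|\le(1+c_\alpha)Mr/\lambda .$$

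Moreover, (3) at $(2j,2j)$ and (7) give

$$2^{1-\theta}\ge K(j,j)/j-2\delta\ge\lambda-3\varepsilon\ge\lambda/2.$$

After decreasing $c_1$ if necessary, we may take logarithms to get the bound. Under (4), choose $\varepsilon=\varepsilon_k\vee\delta$. □

*Proof* **[Proposition 4.1]:** We use the coordinates $x=1/(pX)$ and $y=1/(pY)$, and divide all masses by $p$. Then $P_R$ becomes a measure $\nu_0$ on $(0,2m)^2$, where $m=1/(2p)\ge2$. Its distribution function is $R$ on $(0,m]^2$.

By homogeneity, the measure with distribution function $R$ has the form $e^{-s}ds\,\mu(dw)$ in the coordinates $s=-\log x$, $w=\log(y/x)$. The mass of $\mu$ is at most one, and we put the missing mass at $w=+\infty$. Let $A(w)=\mu((w,\infty])$. Under $\nu_0$, given $x\le m$, the event $\{y>xe^w\}$ has probability $A(w)$ whenever $xe^w\le m$. Tildes denote the objects obtained by exchanging coordinates. A change of variables gives $\mu(dw)=e^w\tilde\mu(-dw)$ on $\mathbb R$.

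Define

$$f(s)=\int_0^s\frac{\varepsilon\,dv}{A(v)+\varepsilon},\qquad \Gamma=\varepsilon^2J(\varepsilon)\in[\varepsilon^2,2\varepsilon].$$

By concavity, $A(-\log x)=1-\partial_xR(x,1)\ge\pi_X(x)$ almost everywhere. Consequently,

$$f'A=\varepsilon(1-f')\le\varepsilon,\qquad \varepsilon\int_0^\infty f(s)e^{-s}ds=\varepsilon\int_0^\infty f'(s)e^{-s}ds\le\Gamma. \tag{10}$$

*Step 1: construction.* Put

$$\kappa=\int_{(0,\infty)}\big\{e^{-\varepsilon w}(1+\tilde f(w))-1\big\}e^{-w}\tilde\mu(dw).$$

We have $\kappa\ge-\varepsilon\int we^{-w}\tilde\mu(dw)\ge-\varepsilon$. By Fubini's theorem, $\kappa\le\int_0^\infty\tilde f'\tilde A\,e^{-v}dv\le\varepsilon$. Set

$$c_0=1-2\varepsilon,\qquad \beta=1-c_0(1+\kappa)-\varepsilon^2\in[\varepsilon,3\varepsilon].$$

On $\{x\le y,\ x\le1\}$, let $z=w\wedge s$ and

$$\phi(x,y)=c_0e^{-\varepsilon s}\big(1+f(z)\big)+\frac{\beta\,1_{\{y>1\}}}{A(s)+\varepsilon}.$$

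Define $\phi$ on $\{y\le x,\ y\le1\}$ by exchanging coordinates. The two definitions agree on the diagonal.

We compute the first marginal density of $\phi\nu_0$ at $x=e^{-s}\le1$. The points with $y<x$ contribute $c_0e^{-\varepsilon s}\{\mu(w<0)+\kappa\}$. For the other points, (10) gives

$$\int_{w\ge0}f(w\wedge s)\,\mu(dw)=\int_0^sf'A=\varepsilon s-\varepsilon f(s).$$

The density is therefore $1-D(s)$, where

$$D(s)=\varepsilon^2+c_0\big\{1+\kappa-e^{-\varepsilon s}(1+\kappa+\varepsilon s)\big\}+c_0\varepsilon e^{-\varepsilon s}f(s)+\beta f'(s).$$

Since $e^{-\varepsilon s}(1+\kappa+\varepsilon s)\le e^\kappa\le1+\kappa+\varepsilon^2$, the expression in braces is at least $-\varepsilon^2$. It is also at most $\varepsilon^2(s+s^2)$. Hence $D\ge0$, and by (10),

$$\int_0^\infty D(s)e^{-s}ds\lesssim\Gamma. \tag{11}$$

Define $\nu_1$ on $\{x\wedge y\le1\}$ as the sum of $\phi\nu_0$ and two remainders. The first has density $D(-\log x)/m$ on $(0,1]\times(m,2m)$, and the second is its exchanged version. On $(1,2m)^2$, let $\nu_1=b\,\nu_0$, with the constant $b$ chosen to preserve the total mass. Step 2 shows that $b>0$ if $\varepsilon_0$ is small.

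Let $P'$ be the corresponding law. The marginals of $\nu_1$ are continuous and have density one on $(0,1]$. On $(0,1]^2$, the function $\phi$ is homogeneous of order $\varepsilon$. Thus $P'\in\mathcal M(p,0)$, with $\theta=1+\varepsilon$.

*Step 2: distance.* On $\{x\le y,\ x\le1\}$,

$$|\phi-1|\le\varepsilon(2+s)+f(z)+\frac{3\varepsilon\,1_{\{y>1\}}}{A(s)+\varepsilon}.$$

On this set $\nu_0(z>v)=e^{-v}A(v)$ for $v\ge0$. So (10) gives

$$\int f(z)\,d\nu_0=\int_0^\infty f'Ae^{-v}dv\le\varepsilon,\qquad \int f(z)^2d\nu_0=2\int_0^\infty ff'Ae^{-v}dv\le2\Gamma .$$

Given $s$, the event $\{y>1\}$ has probability $A(s)$. The last term in the bound on $|\phi-1|$ thus has integral at most $3\varepsilon$, and its square has integral at most $9\Gamma$. Adding the exchanged half, we obtain

$$\int|\phi-1|\,d\nu_0\lesssim\varepsilon,\qquad \int(\phi-1)^2d\nu_0\lesssim\Gamma .$$

By (11), the total variation of $\nu_1-\nu_0$ on $\{x\wedge y\le1\}$ is $O(\varepsilon)$. The square $(1,2m)^2$ has $\nu_0$-mass between $1/(2p)$ and $1/p$, so $|b-1|\lesssim p\varepsilon$. Therefore

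$$d_H^2(P_R,P')\lesssim p\big\{\Gamma+(b-1)^2/p\big\}\lesssim p\,\Gamma .$$

*Step 3: homogeneity below the threshold.* For $w\ge0$ and $s\in\mathbb R$, put

$$\Psi_w(s)=e^{-\varepsilon s^+}\Big\{1-A(w)+\int_0^{s^+\wedge w}f'(a)\big(A(a)-A(w)\big)\,da\Big\}.$$

The integrand lies in $[0,\varepsilon]$. Hence $0\le\Psi_w\le1$, and $\Psi_w$ is $\varepsilon$-Lipschitz.

Let $H$ be the distribution function of $\nu_1$. For $x\le y\le m$,

$$H(x,y)=\int_0^x\Psi_{\log(y/v)}(-\log v)\,dv+O(\varepsilon x). \tag{12}$$

For $v\le1$, this is the marginal computation of Step 1, restricted to second coordinates at most $y$; the terms involving $1-c_0$, $\kappa$ and $\beta$ are $O(\varepsilon)$. For $v>1$, the integrand is the marginal density of $\nu_0$ under the same restriction. Step 2 then bounds the error by $O(\varepsilon+p\varepsilon x)=O(\varepsilon x)$.

Substituting $v\mapsto tv$ in (12), and arguing symmetrically for $y\le x$, we get

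$$H(tx,ty)=tH(x,y)+O\big(\varepsilon(x\wedge y)\big),\qquad x,y\le m,\quad \tfrac12\le t\le1. \tag{13}$$

By Steps 1 and 2, both marginal distribution functions of $\nu_1$ are of the form $x(1+O(\varepsilon))$. For $x,y\le m/2$, the rescaled survival copula $C^*(px,py)/p$ of $P'$ thus lies between $H(x/\tau,y/\tau)$ and $H(\tau x,\tau y)$, for some $\tau=1+O(\varepsilon)$. By (13), it equals $H(x,y)+O(\varepsilon(x\wedge y))$. Using (13) again, with $t^{1+\varepsilon}=t+O(\varepsilon)$, we conclude that $P'\in\mathcal M(1/4,c_3\varepsilon)$. □

*Proof* **[Theorem 4.3]:** We use Le Cam's two-point argument. The total variation distance between the laws of the samples under $P_R$ and $P'$ is at most $\sqrt{3n}\,d_H(P_R,P')$ (Tsybakov, 2009, Section 2.4). Suppose it is at most $\alpha$ and both laws belong to the model. Then $I$ contains both $1$ and $1+\varepsilon$ with $P_R$-probability at least $1-3\alpha$.

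Let $c\le1$ be small. First take $p=k/n$ and $\varepsilon=c\,\varepsilon_k$ in Proposition 4.1. Since $\varepsilon J(\varepsilon)$ is nondecreasing,

$$3n\,d_H^2\le3c_3k\varepsilon^2J(\varepsilon)\le3c_3c\le\alpha^2 .$$

The two laws have the same marginal tails above $n/k$.

If $\delta>\varepsilon_k$, take instead $\varepsilon=c\delta$, with $c_3c\le1$, and $p$ so small that $3n\,d_H^2\le\alpha^2$. Then $P'\in\mathcal M(1/4,\delta)\subset\mathcal M(k/n,\delta)$. In both cases $c_4=c/2$ is suitable. □

*Proof* **[Theorem 5.1]:** Part 1 is Theorem 4.1, applied conditionally on the third subsample.

For part 3, take $p=e_n^{1/\rho}$ and $\varepsilon=c\,e_n$ in Proposition 4.1, with $c\le1$ small and $c_3c\le\Lambda$. Then $P'\in\mathcal H(\rho,\Lambda)$ and $3n\,d_H^2\le3c_3c$. We conclude as for Theorem 4.3.

For part 2, constants may depend on $\rho$ and $\Lambda$. Summing (3) over successive halvings gives $c_6\ge1$ such that

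$$|C^*(x,y)-R(x,y)|\le c_6\,\delta_k\,(x\wedge y),\qquad x,y\le k/n. \tag{14}$$

Put $k^*=ne_n^{1/\rho}$. Then $\varepsilon_{k^*}=e_n$, $\delta_{k^*}=\Lambda e_n$, $k^*\to\infty$ and $k^*/n\to0$. We show that $\hat k/k^*$ is bounded away from zero and infinity in probability.

Fix a large $M$, and take a power of two $k\in[Mk^*,2Mk^*]$. For large $n$, Lemma D applies with $\varepsilon=c_6\delta_k$. It gives

$$\mathbb P[\hat k>2Mk^*]\le\mathbb P[\delta_k^2Q_k<1]\lesssim\varepsilon_k/\delta_k\lesssim M^{-\rho}.$$

Now let $k\le k^*$, and put $\Xi_k=k\delta_k^2J(\delta_k)\lesssim k/k^*$. By the definition of $B$, here computed from the third subsample,

$$Q_k\le B\sum\frac{i^2}{1+L(16i,j)},$$

where sums include the exchanged terms. Put $b_i=i/(\pi_X(16i/j)+\delta_k)$. Monotonicity of the lateral probabilities gives $\sum b_i\lesssim kJ(\delta_k)$.

If $\pi_X(16i/j)\ge2c_6\delta_k$, then (14) yields $i^2/(1+L(16i,j))\lesssim b_i$. Otherwise $i^2\lesssim\delta_k^2b_i^2$. Hence

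$$\delta_k^2Q_k\lesssim B\,(\Xi_k+\Xi_k^2)\lesssim B\,k/k^* .$$

By Lemma D, $\mathbb P[\delta_k^2Q_k\ge1]\lesssim k/k^*$. Summing over powers of two gives $\mathbb P[\hat k<k^*/M]\lesssim1/M$.

On $\{k^*/M\le\hat k\le2Mk^*\}$, we have $\varepsilon_{\hat k}\le Me_n$ and $\delta_{\hat k}\le\Lambda(2M)^\rho e_n$. Theorem 4.2, applied conditionally on the third subsample with $\varepsilon=\varepsilon_{\hat k}\vee c_6\delta_{\hat k}$, completes the proof. □
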